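# When Bids Reveal More Than Values: Optimal Estimation of First-Price Auctions with Varying Reservation Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric first-price auctions with risk neutral bidders and independent private values, when a binding public reservation price varies exogenously over an interval. We determine minimax rates for estimating the value distribution on that interval from $L$ auctions. For homogeneous objects and bounded values, the optimal uniform rate for a density of smoothness $R$ is $(L/\log L)^{R/\min(2R+2,\,R+3)}$. This exceeds the Guerre–Perrigne–Vuong rate for every $R$. It exceeds the best rate attainable from the private values themselves when $R>2$, and it exceeds $\sqrt L$ when $R>3$. With no smoothness, and with atoms allowed, the optimal $L^1$ rate for the distribution function is $(L/\log L)^{1/2}$, whereas a reservation price fixed at the bottom of the interval permits at most $L^{1/3}$. No adaptive choice of reservation prices in the interval improves either optimal rate. The density result extends to covariates, under an additional smoothness condition when $R>1$.

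KEYWORDS: First-price auctions, reservation price, minimax theory, frontier estimation, superconsistency, experimental design.

## 1. INTRODUCTION

Bidders in a first-price auction bid below their values, and an analyst who wants the value distribution must undo this shading. Guerre, Perrigne, and Vuong (2000), hereafter GPV, measured what this costs. With $L$ auctions, $d$ covariates, and a value density with $R$ derivatives, the best uniform rate is $(L/\log L)^{R/(2R+d+3)}$. If values were observed, the exponent would be $R/(2R+d+1)$ (Stone (1982)).

The GPV theorems cover a reservation price that is nonbinding or is a deterministic function of the covariates. Reservation prices also vary for other reasons, because sellers differ and because they experiment (Reiley (2006)). GPV consider this case in their footnote 24, where they report that the exponent of their estimator falls to $R/(2R+d+4)$. They leave the optimal rate undetermined.

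This case raises three questions. (i) Is the statistical cost of shading inherent in the first-price rule? (ii) What can be learned without smoothness assumptions? (iii) How should a seller who wants to learn the value distribution set reservation prices? We answer them for the symmetric, risk neutral, independent private value model. We assume that the reservation price is public, binding, and exogenous, and that its density is bounded above and below on an interval. Our results concern values in that interval.

First, for bounded values the optimal exponent for the density is $R/\nu$, where

$$\nu=d+\min(2R+2,\;R+3). \tag{1}$$

When $d\ge1$ and $R>1$, we require the highest possible bid to have one more derivative in the covariates than GPV's assumptions provide. For $R>2$, bids are more informative than values, in the sense of minimax rates. For $R>d+3$, the density is estimated uniformly at a rate faster than $\sqrt L$. For $R>1$, the optimal estimator needs no losing bids. The exponents for $d=0$ compare as follows.

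| Data and method | Exponent | $R=1$ | $R=2$ | $R=4$ |
|---|---|---|---|---|
| Varying reservation price, GPV estimator | $R/(2R+4)$ | 1/6 | 1/4 | 1/3 |
| Fixed reservation price, optimal | $R/(2R+3)$ | 1/5 | 2/7 | 4/11 |
| Observed values, optimal | $R/(2R+1)$ | 1/3 | 2/5 | 4/9 |
| Varying reservation price, optimal | $R/\nu$ | 1/4 | 2/5 | 4/7 |

Second, for homogeneous objects we drop all smoothness and boundedness assumptions. The minimax $L^1$ risk for the distribution function is then of exact order $\sqrt{\log L/L}$. Relative to observing values, shading costs only a factor $\sqrt{\log L}$. With the reservation price fixed at the bottom of the interval, the risk is at least of order $L^{-1/3}$.

Third, both lower bounds hold when reservation prices are chosen adaptively in the interval. Drawing them at random is therefore a rate-optimal experiment. We also show that, under smoothness conditions, the fast recovery of private values extends to affiliation, constant relative risk aversion, and an uncertain number of rivals.

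Since GPV, much has been learned about estimation and inference at their rate; see Marmer and Shneyerov (2012), Ma, Marmer, and Shneyerov (2019), and Gimenes and Guerre (2022). Luo and Wan (2018) and Pinkse and Schurter (2019) use the convexity of expected payments to obtain cube-root estimators, and one of our two identifying relations is a dual form of that convexity. Cherapanamjeri, Daskalakis, Ilyas, and Zampetakis (2022) give finite-sample bounds that allow asymmetry. They also study inserted bids, to which bidders do not react. Feng, Lahaie, Schneider, and Ye (2020) perturb public reservation prices to estimate revenue gradients, and reduce variance by filtering out bids far above the reservation price.

Our fastest rates exploit the jump of the bid density at the top of its support. In parametric models this jump is known to give superconsistency (Donald and Paarsch (1993, 2002), Hirano and Porter (2003), Chernozhukov and Hong (2004)). Guerre and Luo (2026) use it to identify unobserved competition. We fit the frontier by the method of Hall, Park, and Stern (1998) and Jirak, Meister, and Reiss (2014); see also Korostelev and Tsybakov (1993). To our knowledge, neither (1) nor the rate $\sqrt{\log L/L}$ has been obtained before for the value distribution.

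Section 2 presents the model and the two identifying relations. Section 3 treats smooth densities, and Section 4 arbitrary distributions. Section 5 goes beyond the basic model, and Section 6 concludes. Proofs not given in the text are in three appendices.

## 2. MODEL AND IDENTIFICATION

### 2.1. The Auction Model with a Varying Reservation Price

An object is offered to a known number $I\ge2$ of risk neutral potential bidders. Their values are independent draws from a distribution $F$, which they know. The seller announces a reservation price $p$. We choose the origin and unit of money so that $p$ ranges over $[0,1]$. Values below the lowest reservation price are then negative, and the reservation price is binding when $F(0)>0$.

Let $m=I-1$. The highest value among a bidder's rivals has distribution function $H=F^m$ and quantile function $q(w)=\inf\{v:H(v)\ge w\}$. Define

$$b_p(w)=p+\frac1w\int_{H(p)}^{w}(q(z)-p)\,dz,\qquad H(p)\le w\le1. \tag{2}$$

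Give each bidder a uniform rank $\alpha$ and the value $F^{-1}(\alpha)=q(\alpha^m)$. She bids $b_p(\alpha^m)$ if her value exceeds $p$, and abstains otherwise. For continuous $F$, this is the strategy of Riley and Samuelson (1981),

$$s(v,p)=v-\frac1{H(v)}\int_p^vH(u)\,du. \tag{3}$$

At atoms of $F$ it prescribes mixing. Appendix A verifies that it is an equilibrium in all cases. We assume that it is played in every auction.

We use two statistics of an auction.

- The *price* $Z$ is the highest bid, or $p$ if nobody bids.
- The *rival excess* $T$ is the amount by which the highest bid of $m$ given bidders exceeds $p$, with $T=0$ if they all abstain. With anonymous bids, it is computed after deleting at random one of the $I$ actions, abstentions included.

### 2.2. Two Identifying Relations

Imagine a bidder with value $v=p+y$ who bids $p+t$ instead of $p$. Her realized gain is

$$\gamma(t,y,T)=(y-t)\mathbf 1(T\le t)-y\mathbf 1(T=0)=y\mathbf 1(0<T\le t)-t\mathbf 1(T\le t). \tag{4}$$

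The analyst can compute this gain for any $t$ and $y$, whether or not such a bidder exists.

**PROPOSITION 1:** *Let $F(0)>0$ and $p\in[0,1]$.*

*(i) Suppose that $F(M)=1$ for some $M\ge2$, and let $\beta(p)=M-\int_p^MH(u)\,du$. Then $Z\le\beta(p)$, and*

$$\Pr(Z\ge\beta(p)-t)\ge t/M\qquad\text{for }0\le t\le M.$$

*(ii) For every $v>p$,*

$$\max_{t\ge0}E\,\gamma(t,v-p,T)=\Gamma(p,v)\equiv\int_p^v(H(u)-H(p))\,du.$$

*The maximum is attained at $t^*(p,v)=\int_p^v(1-H(u)/H(v))\,du$.*

Both parts follow from the standard envelope formula for equilibrium payoffs. By part (i), the scatter plot of prices against reservation prices has a frontier $\beta$ with slope $F^{I-1}$. Equilibrium forces observations to accumulate near this frontier, even if the value density vanishes at the top. By part (ii), the gain from bidding optimally just above the reservation price measures the local growth of $H$.

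### 2.3. The Estimation Principle

We describe informally where (1) comes from, taking $d=0$. Abstention frequencies identify $F(p)$, but differentiating this regression only returns the GPV exponent. The improvement comes from the amounts bid.

A window of reservation prices of width $h$ contains about $Lh$ auctions. They locate the frontier to within $1/(Lh)$, and hence $\beta''=H'$ to within $1/(Lh^3)$. Balancing this against a bias $h^R$ gives the exponent $R/(R+3)$.

Alternatively, $2\Gamma(p,p+h)/h^2$ approximates $H'$. The optimal excess bid $t^*$ is of order $h^2$ and changes the winner with probability of order $h$. The gain (4) thus has variance of order $h^3$, and $H'$ is estimated with error $1/(h\sqrt L)$. This gives the exponent $R/(2R+2)$.

It is possible for bids to be more informative than values because the map from values to bids depends on $F$. A bid reflects the bidder's knowledge of the distribution as well as her own draw from it.

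## 3. ASYMPTOTIC PROPERTIES FOR SMOOTH DENSITIES

### 3.1. Regularity Assumptions

Auction $l$ has reservation price $P_l$ and covariates $X_l\in[0,1]^d$, where $d\ge0$. The functions $F$, $H$, and $\beta$ now depend on $x$. A prime denotes a derivative in the first argument, and $f=F'$. Fix $c_0\in(0,1/2]$ and put $c_1=c_0^m$.

**ASSUMPTION A1:** *Auctions are independent and identically distributed. The density of $(P_l,X_l)$ on $[0,1]^{d+1}$ lies between $c_0$ and $1/c_0$. Given $(P_l,X_l)$, the $I$ values are independent draws from $F(\cdot|X_l)$.*

**ASSUMPTION A2:** *$F(0|x)\ge c_0$ for all $x$.*

The density in A1 is unknown and need not be smooth. For $r>0$, let $\|\cdot\|_r$ be the Hölder norm on $[0,1]^{d+1}$. It bounds the derivatives up to order $\lceil r\rceil-1$, together with the Hölder constants of exponent $r-\lceil r\rceil+1$ of the highest of them.

**ASSUMPTION A3:** *(i) $F(M|x)=1$ for all $x$, and $\|F\|_{R+1}\le M$. (ii) If $R>1$, then also $\|\beta\|_{R+2}\le M$.*

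Let $\mathcal F(R,M)$ be the class defined by A2–A3, where $R>0$ and $M\ge2$. Since $\beta'=F^m$, part (ii) of A3 follows from part (i), with a larger constant, when $d=0$. When $d\ge1$ it is an additional restriction.

Our lower bounds allow more than A1. A *policy* chooses $P_l\in[0,1]$ as a possibly randomized function of $X_l$ and of all earlier data. The $X_l$ are i.i.d. with a law that does not depend on $F$, and fresh values are drawn from $F(\cdot|X_l)$. The design in A1 is one such policy.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $I,d,R,M,c_0$. We write $\asymp$ for equality up to such constants.

### 3.2. Optimal Uniform Convergence Rate

The lower bounds rest on a measure of how much one auction reveals about a local change in $H$. Let $H_0$ be the uniform distribution function on $[-2,2]$. Let $\mathcal H$ consist of the distribution functions that equal $H_0$ outside $[1/4,3/4]$ and have a continuous derivative between $1/8$ and $3/8$ on $[0,2]$. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathrm{He}^2=\int(\sqrt g-\sqrt{\tilde g})^2$ for squared Hellinger distance.

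**PROPOSITION 2:** *Let $H,\tilde H\in\mathcal H$. Suppose that $\Delta=\tilde H-H$ vanishes outside a closed interval $J\subset[1/4,3/4]$ of length $h$, that $\int\Delta=0$, and that $|\Delta'|\le\eta/h$. Let $G_p$ and $\tilde G_p$ be the corresponding laws of one bidder's action at $p\in[0,1]$. Then*

$$\mathrm{He}^2(G_p,\tilde G_p)\le C\,\mathcal I_J(p),\qquad \mathcal I_J(p)=\frac{\eta^2h}{(h+\operatorname{dist}(p,J))^2}+\eta h\,\mathbf 1(p\in J).$$

*If $\int_0^p\Delta\ge0$, the same bound holds for $\mathrm{KL}(G_p\|\tilde G_p)$.*

The first term comes from bids inside the support, and the second from the displacement of the frontier. Suppose that the intervals $J_k\subset[1/4,3/4]$ have length $h$ and that their left endpoints are at least $ch$ apart. Summation gives

$$\sup_{p\in[0,1]}\sum_k\mathcal I_{J_k}(p)\le C\Big(\frac{\eta^2}h+\eta h\Big),\qquad \sum_k\mathcal I_{J_k}(0)\le C\eta^2. \tag{5}$$

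The first bound is uniform in $p$, which is why adaptive policies do not help. Below, $\|\cdot\|_\infty$ is the supremum over $[0,1]^{d+1}$.

**THEOREM 1:** *Let $R>0$, and let $M$ be large enough given $I,d,R$. For all large $L$, every policy, and every estimator $\hat f$ based on all bids, reservation prices, and covariates,*

$$\sup_{F\in\mathcal F(R,M)}\Pr\Big(\|\hat f-f\|_\infty\ge c\,(\log L/L)^{R/\nu}\Big)\ge\frac12 .$$

*The same holds with $2R+d+3$ in place of $\nu$ if $P_l\equiv0$. It holds with $2R+d+1$ in place of $\nu$ if values are observed instead of bids.*

The last two statements are the bounds of GPV and Stone. We include them so that all comparisons are made on the same class.

### 3.3. Definition of the Estimator

Let $1/h$ be the integer part of $(L/\log L)^{1/\nu}$, so that $h^\nu\ge\log L/L$. Partition $[0,1]^{d+1}$ into cubes of side $h$. On each cube $\pi$ we construct estimates $\hat H$ of $H$ and $\hat H_1$ of $H'$. We truncate $\hat H$ to $[c_1,1]$ and set

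$$\hat f=\frac{\hat H_1}{m\,\hat H^{1-1/m}}. \tag{6}$$

*The case $R>1$.* Among polynomials $\theta(p,x)$ of degree at most $\lceil R\rceil+1$, let $\hat\theta$ solve the linear program

$$\min_\theta\int_\pi\theta\quad\text{subject to}\quad\theta(P_l,X_l)\ge Z_l\ \text{ whenever }(P_l,X_l)\in\pi. \tag{7}$$

Set $\hat H=\hat\theta'$ and $\hat H_1=\hat\theta''$.

*The case $R\le1$.* Let $a$ and $v=a+h$ be the endpoints of the first coordinate of $\pi$. Let $\operatorname{ave}$ denote the average over the auctions in $\pi$ with $P_l<a+h/2$, and put $y_l=v-P_l$. Set

$$\hat H=\operatorname{ave}\mathbf 1(T_l=0),\qquad \hat H_1=\max_\kappa\ \operatorname{ave}\frac{2\gamma(\kappa y_l^2/2,\,y_l,\,T_l)}{y_l^2}, \tag{8}$$

where $\kappa$ ranges over the multiples of $h$ in $[0,1+mM/c_0]$.

If (7) has no solution, or the average in (8) is empty, set $\hat f=0$ on $\pi$.

### 3.4. Uniform Consistency

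**THEOREM 2:** *Under A1, for all large $L$,*

$$\sup_{F\in\mathcal F(R,M)}\Pr\Big(\|\hat f-f\|_\infty>C\,(\log L/L)^{R/\nu}\Big)\le L^{-2}.$$

Together, Theorems 1 and 2 show that $(L/\log L)^{R/\nu}$ is the optimal uniform rate. They also show that, for $R>2$, the estimator based on (7) converges faster over $\mathcal F(R,M)$ than any estimator based on all $IL$ private values. No trimming at the boundaries is needed.

PROOF OF THEOREM 2: Since $H$ and $\hat H$ lie in $[c_1,1]$ and $H'$ is bounded, it suffices to bound $|\hat H-H|$ and $|\hat H_1-H'|$ by $Ch^R$.

*The case $R>1$.* All norms on the polynomials of a given degree are equivalent. After rescaling, there is therefore a constant $C_1$ such that each polynomial $\psi$ of degree at most $\lceil R\rceil+1$ satisfies

$$h\sup_\pi|\nabla\psi|_1\le C_1\sup_\pi|\psi|,\qquad \sup_\pi|\psi|\le C_1h^{-(d+1)}\int_\pi|\psi|. \tag{9}$$

Fix an integer $N\ge4C_1^2$, and divide every cube into subcubes of side $h/N$. By A1 and Proposition 1(i), an auction falls in a given subcube and has

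$$Z_l\ge\beta(P_l,X_l)-Ah^{R+2}$$

with probability at least $cAh^{R+d+3}\ge cA\log L/L$. There are at most $CL$ subcubes. If the constant $A$ is large, then with probability at least $1-L^{-2}$ every subcube contains such an auction. We work on this event.

Add a suitable constant to a Taylor polynomial of $\beta$ on $\pi$. This gives a polynomial $\theta^*\ge\beta$ with $|\partial_p^j(\theta^*-\beta)|\le Ch^{R+2-j}$ for $j=0,1,2$. It is feasible in (7).

Let $\theta$ be any feasible polynomial with $\int_\pi\theta\le\int_\pi\theta^*$. Put $\psi=\theta-\theta^*$ and $S=\sup_\pi|\psi|$. Every subcube contains a point where $\psi\ge-Ch^{R+2}$. By the first inequality in (9),

$$\psi\ge-Ch^{R+2}-C_1S/N\quad\text{on }\pi.$$

Since $\int_\pi\psi\le0$, the integral of $|\psi|$ is at most twice that of its negative part. The second inequality in (9) then gives

$$S\le Ch^{R+2}+2C_1^2S/N\le Ch^{R+2}+S/2.$$

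Thus $S\le Ch^{R+2}$. In particular, these polynomials $\theta$ form a nonempty compact set, so (7) has a solution. Applying (9) to $\psi$ and $\psi'$ yields

$$\sup_\pi|\partial_p^j(\hat\theta-\beta)|\le Ch^{R+2-j},\qquad j=0,1,2. \tag{10}$$

The result follows because $\beta'=H$.

*The case $R\le1$.* By Chernoff's bound, with probability at least $1-L^{-3}$ every average in (8) has at least $cLh^{d+1}$ terms. Condition on a design with this property.

With $t=\kappa y^2/2$ and $y\in[h/2,h]$, a summand of $\hat H_1$ equals

$$(2/y)\mathbf 1(0<T\le t)-\kappa\mathbf 1(T\le t).$$

Proposition 1(ii) gives $(y-t)\Pr(T\le t)\le yH(v|x)$. Hence $\Pr(0<T\le t)\le Ch$, and both the summand and its second moment are bounded by $C/h$.

There are at most $CL$ pairs $(\pi,\kappa)$. By Bernstein's inequality, with probability at least $1-L^{-3}$ all the averages in (8) are within

$$C\sqrt{\frac{\log L}{Lh^{d+2}}}+C\frac{\log L}{Lh^{d+2}}\le Ch^R$$

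of their conditional means. Since $\Pr(T=0)=H(p|x)$, this settles $\hat H$.

Let $z$ be the center of $\pi$, and let $\kappa_0=H'(z)/H(z)\le mM/c_0$. By A3(i), uniformly over the auctions in the average,

$$\frac{2\Gamma(P_l,v|X_l)}{y_l^2}=H'(z)+O(h^R),\qquad \frac{2t^*(P_l,v|X_l)}{y_l^2}=\kappa_0+O(h^R).$$

By the first relation and Proposition 1(ii), every $\kappa$ gives a conditional mean of at most $H'(z)+Ch^R$. By the second, some $\kappa$ in the grid satisfies $0\le\kappa y_l^2/2-t^*\le Ch^Ry_l^2$ for all these auctions. Raising a bid that stays below the value lowers the expected payoff by no more than the increase. This $\kappa$ therefore gives a conditional mean of at least $H'(z)-Ch^R$. Hence $|\hat H_1-H'|\le Ch^R$ on $\pi$. *Q.E.D.*

The extra derivative in A3(ii) is not needed for the qualitative conclusion. Suppose that $R>1$ and that it is replaced by $\|\beta\|_{R+1}\le M$. Use boxes of side $h$ in $p$ and of side $h^{(R+2)/(R+1)}$ in $x$. Expanding the two terms of $\beta(p,x)=\beta(a,x)+\int_a^pH(u|x)\,du$ separately gives a polynomial $\theta^*$ as above. The same proof then yields the exponent $R/(R+d+3+d/(R+1))$. This still exceeds Stone's exponent when $(R-2)(R+1)>d$. We do not claim that it is optimal.

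## 4. ARBITRARY VALUE DISTRIBUTIONS

We now take $d=0$ and drop A3. Let $\mathcal F_0$ be the set of all distributions with $F(0)\ge c_0$. They may have atoms, gaps, singular parts, and unbounded support. The loss is $\|\hat F-F\|_{L^1}=\int_0^1|\hat F-F|$. For two distribution functions, this is the Wasserstein distance between the values censored to $[0,1]$.

### 4.1. Nonparametric Identification of Haar Coefficients

Let $Q=[a,v)$ be a dyadic interval of length $h$, with left half $Q^-$. Let $D_Q$ be the mean of $H$ on the right half of $Q$ minus its mean on the left half. For almost every $p<v$,

$$\frac{d}{dp}\left(\frac1{v-p}\int_p^vH(u)\,du\right)=\frac{\Gamma(p,v)}{(v-p)^2}.$$

Integration over $Q^-$ gives

$$D_Q=\int_{Q^-}\frac{2\Gamma(p,v)}{(v-p)^2}\,dp. \tag{11}$$

Each Haar coefficient of $H$ is thus the optimal value of a bidding problem. It is the weighted gain of a bidder with value $v$ who faces reservation prices in $Q^-$.

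Her optimal excess bid $t^*(p,v)$ has slope $H(p)/H(v)-1$ in $p$. It is therefore convex in $p$ for every $F$. This convexity lets us pool auctions with different reservation prices without any smoothness.

### 4.2. Nonparametric Estimation

Let $j_L$ satisfy $2^{j_L}\le\sqrt L<2^{j_L+1}$. We first balance the design. Divide $[0,1)$ into $K=2^{\lceil3j_L/2\rceil}$ equal blocks, and draw $n=\lfloor c_0L/4\rfloor$ independent uniform block labels. Assign to each label the first unused auction whose reservation price lies in that block. If some block runs out, set $\hat F=1$. Let $E_n$ denote the average over the selected auctions.

Consider $Q=[a,v)$ of length $h=2^{-j}$, where $0\le j<j_L$. For $\delta\in\{h,2h,4h,\dots,1\}$, let $\mathcal T_\delta$ be the set of convex, nonincreasing, $\delta$-Lipschitz functions $t$ on $[a,v]$ with $t(v)=0$. Define

$$\phi_t(p,T)=\mathbf 1(p\in Q^-)\frac{2\gamma(t(p),v-p,T)}{(v-p)^2},\qquad e(\delta)=L^{-1/2}(\delta/h)^{3/4},$$

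$$\hat D_Q=\max_\delta\Big\{\sup_{t\in\mathcal T_\delta}E_n\phi_t-e(\delta)\Big\}. \tag{12}$$

The penalty $e(\delta)$ adapts the class of bidding rules to the unknown probability mass near $Q$.

Let $\chi_Q$ equal $1/2$ on the right half of $Q$, $-1/2$ on its left half, and zero elsewhere. Set

$$\hat H=E_n\mathbf 1(T=0)+\sum_Q\hat D_Q\chi_Q .$$

Truncate $\hat H$ to $[c_1,1]$, and let $\hat F=\hat H^{1/m}$.

**THEOREM 3:** *Let $d=0$. For all large $L$:*

*(i) Under A1, the estimator above satisfies $\sup_{F\in\mathcal F_0}E\|\hat F-F\|_{L^1}\le C\sqrt{\log L/L}$.*

*(ii) For every policy and every estimator, $\sup_{F\in\mathcal F_0}E\|\hat F-F\|_{L^1}\ge c\sqrt{\log L/L}$.*

*(iii) If $P_l\equiv0$, the lower bound in (ii) can be replaced by $cL^{-1/3}$.*

Part (iii) is a benchmark, in line with the cube-root asymptotics of Luo and Wan (2018). To guarantee error $\epsilon$, a seller who keeps the reservation price at zero needs at least of order $\epsilon^{-3}$ auctions. A seller who randomizes it needs of order $\epsilon^{-2}\log(1/\epsilon)$. By part (ii), no policy removes the logarithm.

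## 5. AFFILIATION, RISK AVERSION, AND NUMBER OF BIDDERS

The frontier determines the bidding strategy in a wider class of models.

**ASSUMPTION A4:** *Auctions are i.i.d., and $(P_l,X_l)$ has a density as in A1. Values are at most $\bar v(x)$, where $\bar v(x)\ge1$. A bidder bids if and only if $v>p$, and then bids*

$$s(v,p,x)=v-\frac1{\Psi(v|x)}\int_p^v\Psi(u|x)\,du, \tag{13}$$

*where $\Psi(\cdot|x)$ is nondecreasing and $\Psi(\bar v(x)|x)=1$. With $\beta(p,x)=s(\bar v(x),p,x)$:*

*(i) $\|\beta\|_{R+2}\le M$ for some $R>1$, while $\Psi\ge c_0$ and $\Psi'\ge c_0$ on $[0,1]^{d+1}$;*

*(ii) $\Pr(Z_l\ge\beta(P_l,X_l)-t\mid P_l,X_l)\ge c_0t$ for $0\le t\le1$.*

The symmetric equilibrium has the form (13) in each of the following models.

- With affiliated private values, $\Psi(v)=\exp\big(-\int_v^{\bar v}f_{Y|V}(u|u)/F_{Y|V}(u|u)\,du\big)$, where $Y$ is the highest rival value (Milgrom and Weber (1982)).
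- With independent values and utility $z^\rho$, where $0<\rho\le1$, we have $\Psi=F^{m/\rho}$.
- When a bidder faces $k$ independent potential rivals with probability $\omega_k$ and does not observe $k$, we have $\Psi=\sum_k\omega_kF^k$ (Harstad, Kagel, and Levin (1990)).

Condition (ii) holds for some $c_0$ if, uniformly in $(p,x)$, the strategy is Lipschitz in $v$ and the density of the highest value is bounded away from zero near $\bar v$.

In every case $\beta'=\Psi$. Let $\hat\Psi$ be the function $\hat\theta'$ from (7), truncated to $[c_0,1]$. Let $\hat s$ be (13) with $\hat\Psi$ in place of $\Psi$. To a bid $B$ in auction $l$, assign the pseudo value

$$\hat V=\inf\{v\in[P_l,1]:\hat s(v,P_l,X_l)\ge B\},$$

with $\hat V=1$ if this set is empty.

**THEOREM 4:** *Under A4, for all large $L$ and with probability at least $1-L^{-2}$, the value $V$ behind every submitted bid satisfies*

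$$|\hat V-\min(V,1)|\le C(\log L/L)^{(R+1)/(R+d+3)}.$$

The analyst needs to know neither which of these models holds nor the number of bidders. When $R>d+1$, all these censored values are recovered simultaneously with error $o(L^{-1/2})$. For comparison, GPV's Proposition 3 gives the exponent $(R+1)/(2R+d+3)$, which is always below $1/2$.

## 6. CONCLUSION

In the symmetric independent private value model, the statistical cost of shading depends on how the reservation price is set. On an interval over which a binding reservation price varies exogenously, this cost falls to $\sqrt{\log L}$ for arbitrary distributions. For sufficiently smooth densities it becomes a gain. Randomization attains the optimal rate in both cases.

These conclusions have limits. We claim no improvement for values outside the range of reservation prices. Exogeneity holds by design in experiments, but is a substantive assumption in field data. The frontier estimator relies on exact equilibrium play at the top, and is exposed to outliers and unobserved heterogeneity. The estimators (8) and (12) do not use the frontier. We leave open the optimal rates with asymmetric bidders, and those without A3(ii) when there are covariates.

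## APPENDIX A: PROOFS OF MATHEMATICAL PROPERTIES

PROOF OF PROPOSITION 1: For $H(p)<w<1$ we have $q(w)>p$. Since $q$ is nondecreasing, (2) gives

$$0<b_p(w)-p\le(q(w)-p)(1-H(p)/w). \tag{A.1}$$

The function $b_p$ is locally absolutely continuous. By (A.1), almost everywhere

$$b_p'(w)=\frac{q(w)-b_p(w)}w\ge H(p)\,(q(w)-p)>0. \tag{A.2}$$

Let $W$ be the $m$th power of the highest rival rank, which is uniform on $[0,1]$. Then $T=b_p(W)-p$ if $W>H(p)$, and $T=0$ otherwise. In particular, ties have probability zero.

For $v>p$ and $w\ge H(p)$,

$$w(v-b_p(w))=(v-p)H(p)+\int_{H(p)}^w(v-q(z))\,dz .$$

The right side is maximized by any $w\in[H(v-),H(v)]$. Its maximum is

$$(v-p)H(p)+\int_{(p,v]}(v-u)\,dH(u)=\int_p^vH(u)\,du.$$

For $t\ge0$, the number $w=\Pr(T\le t)$ satisfies $b_p(w)\le p+t$. Therefore

$$(v-p-t)\Pr(T\le t)\le\int_p^vH(u)\,du, \tag{A.3}$$

with equality when $p+t=b_p(w)$ for some $w\in[H(v-),H(v)]$.

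A bidder with value $v>p$ has $\alpha^m$ in this interval, and a bidder with $v\le p$ cannot gain by bidding. Hence (2) is an equilibrium. Taking $w=H(v)$ gives $t=t^*(p,v)$. Subtracting $(v-p)\Pr(T=0)=(v-p)H(p)$ from (A.3) proves (ii).

For (i), the case $v=M$ and $w=1$ gives $b_p(1)=\beta(p)$, so $Z\le\beta(p)$. The probability bound is trivial if $t=0$ or $\beta(p)-t<p$. Otherwise (A.3), with $v=M$, gives

$$\Pr(Z<\beta-t)\le\Pr(T\le\beta-t-p)\le\frac{M-\beta}{M-\beta+t}\le1-\frac tM. \qquad Q.E.D.$$

PROOF OF PROPOSITION 2: Fix $p$. Write $s(v)=s(v,p)$ and $y=v-p$ for $v\in(p,2]$. Since $1/2\le H\le1$ and $H'\asymp1$ on $[0,2]$, equation (3) gives

$$v-s(v)\asymp y,\qquad s'(v)=\frac{H'(v)}{H(v)}(v-s(v))\asymp y,\qquad s(v)-p\asymp y^2 .$$

The density of a bid at $b=s(v)$ is

$$g(b)=\frac{f(v)}{s'(v)}=\frac{F(v)}{m(v-b)}.$$

The same relations hold for $\tilde H$.

Take $b>p$ in both supports, and write $b=s(v)=\tilde s(\tilde v)$. Then $\tilde v-p\asymp\sqrt{b-p}\asymp y$, so $\tilde g(b)\asymp g(b)$. The mean value theorem applied to $\tilde s$ gives $|\tilde v-v|\le C|\tilde s(v)-s(v)|/y$. Also, $|\tilde F(\tilde v)-F(v)|\le C(|\tilde v-v|+|\Delta(v)|)$. The formula for $g$ now yields

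$$\left|\frac{\tilde g(b)}{g(b)}-1\right|\le C\left(\frac{|\tilde s(v)-s(v)|}{y^2}+|\Delta(v)|\right). \tag{A.4}$$

From (3),

$$\tilde H(v)(\tilde s(v)-s(v))=\int_p^v(\Delta(v)-\Delta(u))\,du-\Delta(v)(s(v)-p).$$

If neither $p$ nor $v$ lies in $J$, this expression vanishes, because $\Delta(v)=0$ and $\int\Delta=0$. In all cases, $|\Delta|\le\eta$ and $|\Delta(v)-\Delta(u)|\le\min(\eta y/h,2\eta)$. Thus (A.4) is at most

$$\frac{C\eta}{h+y}\,\mathbf 1(p\in J\text{ or }v\in J).$$

Integrating over the bids common to both supports, we obtain

$$\int\frac{(g-\tilde g)^2}{\tilde g}\,db\le C\eta^2\int_p^2\frac{\mathbf 1(p\in J\text{ or }v\in J)}{(h+v-p)^2}\,dv\le\frac{C\eta^2h}{(h+\operatorname{dist}(p,J))^2}.$$

Abstention adds $(F(p)-\tilde F(p))^2/\tilde F(p)\le C\eta^2\mathbf 1(p\in J)$, which obeys the same bound.

The two supports differ by the interval between $\beta(p)$ and $\tilde\beta(p)=\beta(p)+\int_0^p\Delta$. Its length is at most $\eta h\mathbf 1(p\in J)$. Because $2-p\ge1$, both endpoints exceed $p+c$, so the bid densities are bounded on this interval. The Hellinger bound follows from $(\sqrt g-\sqrt{\tilde g})^2\le(g-\tilde g)^2/\tilde g$.

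If $\int_0^p\Delta\ge0$, the support $S$ of $G_p$, abstention included, is contained in that of $\tilde G_p$. The inequality $\log z\le z-1$ then gives

$$\mathrm{KL}(G_p\|\tilde G_p)\le\int_S\frac{(g-\tilde g)^2}{\tilde g}+\tilde G_p(S^c).$$

Both terms have just been bounded. *Q.E.D.*

## APPENDIX B: PROOFS OF STATISTICAL PROPERTIES

### B.1. Optimal Uniform Convergence Rate

PROOF OF THEOREM 1: *Step 1.* Choose $h\asymp(\log L/L)^{1/\nu}$ with $1/h$ an even integer. Divide $[1/4,3/4]\times[0,1]^d$ into $K=h^{-(d+1)}/2$ cubes with lower corners $z_k$. Let $\varphi\ge0$ be a nonzero $C^\infty$ function with compact support in $(0,1)^{d+1}$. For a small constant $\varepsilon>0$ and $\sigma\in\{0,1\}^K$, set

$$\Lambda_k(z)=\varepsilon h^{R+2}\varphi\Big(\frac{z-z_k}h\Big),\qquad H_\sigma=H_0+\sum_k\sigma_k\Lambda_k',\qquad F_\sigma=H_\sigma^{1/m}.$$

Then $H_\sigma(\cdot|x)\in\mathcal H$, and its frontier is that of $H_0$ plus $\sum_k\sigma_k\Lambda_k$. The $\Lambda_k$ have disjoint supports. Hence the norms in A3 are bounded uniformly in $h$ and $\sigma$, and $F_\sigma\in\mathcal F(R,M)$ for large $M$.

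Since $f=H'H^{1/m-1}/m$, distinct $\sigma$ and $\tau$ satisfy

$$\|f_\sigma-f_\tau\|_\infty\ge c\varepsilon h^R-C\varepsilon h^{R+1}\ge2c_2\varepsilon h^R$$

for some $c_2>0$ and all large $L$. The events $\mathcal E_\sigma=\{\|\hat f-f_\sigma\|_\infty<c_2\varepsilon h^R\}$ are therefore disjoint.

*Step 2.* Let $\mathbf P_\sigma$ be the law of all the data. If $\sigma_k=0$, let $\sigma^k$ be $\sigma$ with this coordinate changed to one, and put $\mathrm{KL}_{\sigma,k}=\mathrm{KL}(\mathbf P_\sigma\|\mathbf P_{\sigma^k})$.

The policy is the same under both laws. By the chain rule, $\mathrm{KL}_{\sigma,k}$ is the $\mathbf P_\sigma$-expectation of the sum over $l$ of $I$ times the one-bidder divergence at $(P_l,X_l)$. Proposition 2 applies with $\eta=C\varepsilon h^{R+1}$, because $\Lambda_k\ge0$. For a given $x$, only one row of cubes contributes. Hence (5) gives

$$\sum_{k:\sigma_k=0}\mathrm{KL}_{\sigma,k}\le C\varepsilon L(h^{2R+1}+h^{R+2})\le C\varepsilon KLh^\nu\le C_2\varepsilon K\log K, \tag{B.1}$$

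where $C_2$ does not depend on $\varepsilon$.

*Step 3.* Suppose that $\mathbf P_\sigma(\mathcal E_\sigma)\ge1/2$ for every $\sigma$. For any event $\mathcal E$ and laws $\mathbf P,\mathbf Q$,

$$\mathrm{KL}(\mathbf P\|\mathbf Q)\ge\mathbf P(\mathcal E)\log(1/\mathbf Q(\mathcal E))-\log2.$$

It follows that $\mathbf P_{\sigma^k}(\mathcal E_\sigma)\ge\frac14\exp(-2\,\mathrm{KL}_{\sigma,k})$.

At least half of the vectors $\sigma$ have $K/2$ or more zeros. For each of them, (B.1) shows that at least $K/4$ of the zeros have $\mathrm{KL}_{\sigma,k}\le4C_2\varepsilon\log K$. Since the $\mathcal E_\sigma$ are disjoint,

$$2^K\ge\sum_\tau\sum_\sigma\mathbf P_\tau(\mathcal E_\sigma)\ge2^{K-1}\cdot\frac K4\cdot\frac14K^{-8C_2\varepsilon}.$$

This is false for large $L$ if $8C_2\varepsilon<1$. The first statement follows.

If $P_l\equiv0$, the second bound in (5) replaces $h^{2R+1}+h^{R+2}$ in (B.1) by $h^{2R+2}$. If values are observed, each cube in the relevant row contributes at most $C\varepsilon^2h^{2R+1}$ per value, so the replacement is $h^{2R}$. The argument is otherwise unchanged, with $\nu$ replaced by $2R+d+3$ and $2R+d+1$ respectively. *Q.E.D.*

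### B.2. Upper Bound for Arbitrary Distributions

Extend the data to an infinite i.i.d. sequence of auctions. The selection in Section 4.2 then always succeeds and yields an i.i.d. sample of size $n\asymp L$. In this sample the reservation price is independent of the ranks. Its density is at most $c_0^{-2}$ and gives mass $1/K$ to each block.

Each block has an expected demand of at most $c_0L/(4K)$ labels. Among the first $L$ auctions it has an expected supply of at least $c_0L/K$. Since $K\asymp L^{3/4}$, Chernoff's bound shows that later auctions are needed with probability at most $2K\exp(-cL^{1/4})$. The loss is at most one, so we may work with the i.i.d. sample.

For $Q=[a,a+h)$, put

$$\mu_Q=H(a+2h)-H(a),\qquad S(\delta)=\sup_{t\in\mathcal T_\delta}|E_n\phi_t-E\phi_t|.$$

**LEMMA B1:** *If $h\ge L^{-1/2}$ and $\max(h,\mu_Q)\le\delta\le1$, then $(E\,S(\delta)^8)^{1/8}\le C\sqrt{\delta/(hL)}$.*

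PROOF OF THEOREM 3(i): *Step 1.* Fix $Q$. Let $\delta_Q$ be the smallest element of $\{h,2h,4h,\dots,1\}$ that is at least $\min(1,\mu_Q/c_1)$. Then

$$\max(h,\mu_Q)\le\delta_Q\le C(h+\mu_Q),\qquad t^*(\cdot,v)\in\mathcal T_{\delta_Q}.$$

By Proposition 1(ii), $t^*(\cdot,v)$ maximizes $E\phi_t$ over all nonnegative $t$. The maximum $D_Q^*$ is the integral (11), taken against the balanced design density.

On $Q^-$, the function $\Gamma(\cdot,v)$ is monotone and lies between $0$ and $h\mu_Q$. The integrand of (11) therefore has total variation at most $C\mu_Q/h$. Since $Q^-$ is a union of blocks and $\mu_Q/h\le\sqrt L$,

$$|D_Q^*-D_Q|\le\frac{C\mu_Q}{hK}\le C\sqrt{\frac{\delta_Q}{hL}} .$$

*Step 2.* The classes $\mathcal T_\delta$ are nested, so (12) implies

$$|\hat D_Q-D_Q^*|\le S(\delta_Q)+e(\delta_Q)+\max_{\delta\ge\delta_Q}(S(\delta)-e(\delta))_+ .$$

For $\delta\ge\delta_Q$, Lemma B1 gives

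$$E(S(\delta)-e(\delta))_+^2\le\frac{E\,S(\delta)^8}{e(\delta)^6}\le\frac CL(\delta/h)^{-1/2}.$$

The sum of these bounds over the dyadic grid is at most $C/L$. Combined with Step 1, this yields

$$E(\hat D_Q-D_Q)^2\le\frac CL\Big(1+\frac{\mu_Q}{|Q|}\Big)^{3/2}. \tag{B.2}$$

*Step 3.* For $i\ge0$, let $\mathcal Q_i$ be the set of intervals $Q$ with $2^i\le1+\mu_Q/|Q|<2^{i+1}$. Let $\Omega_i$ be their union.

We claim that $|\Omega_i|\le2^{3-i}$. This is trivial for $i=0$. For $i\ge1$, each doubled interval $(a,a+2h]$ has $H$-mass at least $2^{i-2}$ times its length. A finite family of intervals has a subfamily with the same union that covers no point more than twice. The claim follows because the total mass is one.

The $\chi_Q$ are orthogonal, and $\sum_{Q\in\mathcal Q_i}|Q|\le j_L|\Omega_i|$. By the Cauchy–Schwarz inequality and (B.2),

$$E\Big\|\sum_{Q\in\mathcal Q_i}(\hat D_Q-D_Q)\chi_Q\Big\|_{L^1}\le|\Omega_i|^{1/2}\Big(\frac{Cj_L|\Omega_i|2^{3i/2}}L\Big)^{1/2}\le C2^{-i/4}\sqrt{\frac{j_L}L}.$$

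The sum over $i$ is at most $C\sqrt{\log L/L}$.

*Step 4.* The function $\int_0^1H+\sum_QD_Q\chi_Q$ equals the mean of $H$ on each dyadic interval of length $2^{-j_L}$. Since $H$ is monotone, its $L^1$ distance from $H$ is at most $2^{-j_L}\le2L^{-1/2}$. Monotonicity also gives

$$E\Big|E_n\mathbf 1(T=0)-\int_0^1H\Big|\le n^{-1/2}+K^{-1}.$$

Truncation does not increase the error, and $z\mapsto z^{1/m}$ is Lipschitz on $[c_1,1]$. *Q.E.D.*

### B.3. Lower Bounds for Arbitrary Distributions

PROOF OF THEOREM 3(ii)–(iii): We use Assouad's (1983) method at many scales simultaneously.

*Step 1.* By Daubechies (1988), there is a compactly supported $C^1$ function $\psi$ with $\int\psi=0$ and $\int\psi^2=1$ such that the functions $\psi_{jk}(u)=\psi(2^ju-k)$ are orthogonal. Keep the $\ell\asymp\log L$ levels with $L^{1/4}\le2^j\le L^{1/2}$. At each level, keep the indices $k$ for which $\psi_{jk}$ is supported in $[1/4,3/4]$. For large $L$ there are at least $2^j/4$ of them. With independent uniform signs $\sigma_{jk}$, let

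$$H_\sigma=H_0+A\sum_{j,k}\sigma_{jk}\psi_{jk},\qquad A=\varepsilon L^{-1/2}.$$

The derivative of the perturbation is at most $CA\sum_j2^j\le C\varepsilon$. For a small constant $\varepsilon$, we thus have $H_\sigma\in\mathcal H$ and $F_\sigma=H_\sigma^{1/m}\in\mathcal F_0$.

*Step 2.* Let $\sigma^{jk}$ be $\sigma$ with the sign $\sigma_{jk}$ reversed. Let $r_{\sigma jk}(p)$ be the squared Hellinger distance between the laws of one auction at $p$ under $\sigma$ and $\sigma^{jk}$. It is at most $I$ times the one-bidder distance. Proposition 2 and (5), with $h\asymp2^{-j}$ and $\eta\asymp A$, give

$$\sum_kr_{\sigma jk}(p)\le C(A^22^j+A2^{-j})\le C\varepsilon2^j/L\qquad\text{for every }p. \tag{B.3}$$

Let $\mathbf M$ be the law of the data under the same policy when each auction is drawn from the average of these two laws. Any two densities satisfy

$$\mathrm{KL}\Big(g\,\Big\|\,\frac{g+\tilde g}2\Big)\le\int\frac{(g-\tilde g)^2}{2(g+\tilde g)}\le\mathrm{He}^2(g,\tilde g).$$

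The chain rule therefore gives $\mathrm{KL}(\mathbf P_\sigma\|\mathbf M)\le E_\sigma\sum_lr_{\sigma jk}(P_l)$. The same bound holds with $\sigma^{jk}$ in place of $\sigma$.

Apply Pinsker's inequality to both laws, and then the triangle inequality, Jensen's inequality, and (B.3). At each level $j$, the total variation distance between $\mathbf P_\sigma$ and $\mathbf P_{\sigma^{jk}}$, averaged over $\sigma$ and $k$, is at most $C\sqrt\varepsilon$. Fix $\varepsilon$ so that this is at most $1/2$. Any guess of the signs at level $j$ then has an average error probability of at least $1/4$.

*Step 3.* Draw $\tilde\sigma$ from the posterior distribution, independently of $\sigma$ given the data. Let $U$ be an independent uniform variable on $[0,1]$, and put $\Xi=H_\sigma(U)-H_{\tilde\sigma}(U)$. Since $\tilde\sigma$ is a guess of $\sigma$, Step 2 and orthogonality give $E\Xi^2\ge cA^2\ell$.

Each of $\sigma$ and $\tilde\sigma$ has the prior law, and $\sum_{j,k}\psi_{jk}^2\le C\ell$ everywhere. The fourth moment bound for sums of independent signs gives $E\Xi^4\le CA^4\ell^2$. By Hölder's inequality,

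$$E|\Xi|\ge\frac{(E\Xi^2)^{3/2}}{(E\Xi^4)^{1/2}}\ge cA\sqrt\ell .$$

The pairs $(\hat F,\sigma)$ and $(\hat F,\tilde\sigma)$ have the same law. Hence

$$E|\Xi|\le mE\|F_\sigma-F_{\tilde\sigma}\|_{L^1}\le2mE\|\hat F-F_\sigma\|_{L^1},$$

which proves (ii).

For (iii), use a single level with $2^j\asymp L^{1/3}$, and take $A=\varepsilon2^{-j}$. The second bound in (5) gives $\sum_kr_{\sigma jk}(0)\le CA^2\le C\varepsilon2^j/L$. Steps 2 and 3, with $\ell=1$, then give the lower bound $cA$. *Q.E.D.*

### B.4. Uniform Consistency of Pseudo Values

PROOF OF THEOREM 4: Since $\Psi$ is nondecreasing, so is $s$ in $v$, and $Z_l\le\beta(P_l,X_l)$. The proof of (10) used only this inequality, the design density, the smoothness of $\beta$, and a linear lower bound on the probability of being near the frontier. It therefore holds under A4.

With probability at least $1-L^{-2}$, we thus have $\|\hat\Psi-\Psi\|_\infty\le Ch^{R+1}$. Suppressing $(p,x)$, it follows that

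$$|\hat s(v)-s(v)|\le\epsilon(v-p)\quad\text{for }p\le v\le1,\qquad\epsilon=Ch^{R+1}.$$

By A4(i), $s'(v)\ge c_0^2(v-p)$ on this interval. With $c_3=c_0^2/2$,

$$s(u_2)-s(u_1)\ge c_3(u_2-u_1)(u_2-p)\qquad\text{for }p\le u_1\le u_2\le1.$$

Let $V^\circ=\min(V,1)$, so that $B\ge s(V^\circ)$. If $p\le v<V^\circ-\epsilon/c_3$, the two displays give $\hat s(v)<s(V^\circ)\le B$. Hence $\hat V\ge V^\circ-\epsilon/c_3$.

Now let $v=V^\circ+\epsilon/c_3$. If $v\le1$, then $V=V^\circ$ and the displays give $\hat s(v)\ge B$, so $\hat V\le v$. If $v>1$, then $\hat V\le v$ trivially. *Q.E.D.*

## APPENDIX C: PROOF OF LEMMA B1

We use two results from van der Vaart and Wellner (1996).

**(a)** (Corollary 2.7.9.) For $0<\epsilon\le1$, there are at most $\exp(C\epsilon^{-1/2})$ pairs of sets $B^-\subset B^+$, each with $B^+\setminus B^-$ of area at most $\epsilon$, such that every compact convex subset of the unit square lies between the two sets of some pair. These *brackets* are finite in number, so they also cover increasing unions of compact convex sets.

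**(b)** (Lemma 3.4.2 and Proposition A.1.6.) Consider an i.i.d. sample of size $n$ and a class of functions with $|\phi|\le b$ and $E\phi^2<\varsigma^2$. Let $N_{[\,]}(\epsilon)$ be its $L^2$ bracketing number, and let $\mathcal J=\int_0^\varsigma\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon$. Then $S=\sup_\phi|E_n\phi-E\phi|$ satisfies

$$ES\le C\Big(\frac{\mathcal J}{\sqrt n}+\frac{b\mathcal J^2}{\varsigma^2n}\Big),\qquad(ES^8)^{1/8}\le C\Big(ES+\frac bn\Big).$$

Result (a) cannot be applied directly, because the bid density may be unbounded near the reservation price. The first step shows that equilibrium limits this singularity for every $F$.

*Step 1.* Map $Q^-\times(0,\delta h]$ affinely onto $[0,1)\times(0,1]$, and call the second coordinate the height. For a subset $B$ of this square with area $|B|$, let $\Pi(B)$ be the probability that $(P,T)$ falls in its preimage. We claim that

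$$\Pi(B)\le C\delta h|B|^{1/2}, \tag{C.1}$$

$$\Pi(B)\le C\delta h|B|/\tau\quad\text{if all points of }B\text{ have height at least }\tau\in(0,1]. \tag{C.2}$$

Let $V=q(W)$ be the highest rival value, which is independent of $P$. Recall that $T>0$ if and only if $V>P$. Fix $\lambda\in(0,1]$.

By (A.2), the conditional law of $T$ given $P$, restricted to the event $\{V-P>\lambda h\}$, has density at most $1/(c_1\lambda h)$. The preimage of $B$ has area $\delta h^2|B|/2$, and the density of $P$ is bounded. This event therefore contributes at most $C\delta h|B|/\lambda$ to $\Pi(B)$.

The remaining event is $\{P\in Q^-,\ 0<V-P\le\lambda h\}$. It requires $V\in(a,a+2h]$ and, given $V$, it confines $P$ to an interval of length $\lambda h$. Its probability is at most $C\lambda h\mu_Q\le C\lambda\delta h$. Taking $\lambda=|B|^{1/2}$, or letting $\lambda\to0$ if $|B|=0$, proves (C.1).

On the remaining event we also have $c_1\le W\le H(a+2h)$. Then (A.1) gives $T\le\lambda h\mu_Q/c_1$, so the height is at most $\lambda/c_1$. Taking $\lambda=c_1\tau/2$ proves (C.2).

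*Step 2.* Let $A_t=\{(p,T):p\in Q^-,\ 0<T\le t(p)\}$. Since $t$ is convex, the complement of its image in the square is an increasing union of compact convex sets. Fix $u\in(0,1)$ and cut the square at height $u$.

Above the cut, use (a) with brackets of area $u^3$. By (C.2), each has probability at most $C\delta hu^2$. Below the cut, stretch the strip onto the unit square and again use brackets of area $u^3$. Their original area is at most $u^4$, so by (C.1) each has probability at most $C\delta hu^2$.

The sets $A_t$ are thus covered by $\exp(Cu^{-3/2})$ brackets of probability at most $C\delta hu^2$.

*Step 3.* With $y=v-p$, equation (4) gives

$$h\phi_t=\mathbf 1(p\in Q^-)\frac{2h^2}{y^2}\left[\frac yh\mathbf 1_{A_t}-\frac{t(p)}h\mathbf 1_{A_t}-\frac{t(p)}h\mathbf 1(T=0)\right].$$

Here $h/2\le y\le h$ and $0\le t(p)\le\delta y$, while $\Pr(P\in Q^-)\le Ch$. By (C.1), $\Pr(A_t)\le C\delta h$. Hence $|h\phi_t|\le8$ and $E(h\phi_t)^2<\varsigma^2$ with $\varsigma\asymp\sqrt{\delta h}$.

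Being $\delta$-Lipschitz on an interval of length $h$, the functions $t$ are covered by $\exp(C/u)$ brackets of uniform width $u\delta h$. Combine these with the brackets of Step 2. We obtain $\exp(Cu^{-3/2})$ brackets for the functions $h\phi_t$, each of $L^2$ size at most $Cu\varsigma$. Since $u^{-3/4}$ is integrable at zero, $\mathcal J\le C\varsigma$.

Finally, $\varsigma\sqrt n\ge ch\sqrt L\ge c$. Result (b) therefore gives

$$h\,(E\,S(\delta)^8)^{1/8}\le\frac{C\varsigma}{\sqrt n}\le C\sqrt{\frac{\delta h}L}. \qquad Q.E.D.$$
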